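\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
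\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\PSL}{PSL}
\DeclareMathOperator{\SO}{SO}

\title{An entropy condition for stabilizing switched linear systems\\ with prescribed switching statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which asymptotic statistics a stabilizing switching signal of a discrete-time switched linear system can have. The subsystems are matrices of any dimension $d\ge2$, with algebraic entries and positive determinants, switched along a strongly connected directed graph. We assume that the products along closed walks, taken up to scalars, are dense, and that distinct walks of equal length give distinct products. Under these assumptions we prove three results. Firstly, if the entropy of the prescribed statistics exceeds $\frac12\sum_{i<j}(\lambda_i-\lambda_j)$, where the $\lambda_i$ are their Lyapunov exponents, then some signal with exactly these statistics grows at the smallest rate that the determinants allow. Such statistics are therefore realized by an exponentially stabilizing signal if and only if they contract volume, even when almost every signal drawn from them is destabilizing. Secondly, a finite sum over singular values certifies the existence of a stabilizing closed walk. Thirdly, we give an exact formula for the growth rate of the number of well-conditioned products, in which the factor $\frac12$ cannot in general be lowered.
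\end{abstract}

\section{Introduction}\label{s:intro}

In a switched linear system, a switching signal chooses at each instant which matrix from a finite family acts on the state. A basic design problem is to find a purely time-dependent signal that respects a given graph of transitions and makes the system asymptotically stable.

Kundu and Chatterjee \cite{KC} gave a sufficient condition that involves only the asymptotic frequencies of the subsystems and of the transitions, and they synthesized such signals from closed walks on the graph. Their condition needs a stable subsystem, and they left the question of a necessary condition open. Behind it lies a broader question: \emph{which asymptotic statistics are compatible with stability?} Two answers are immediate. Statistics that expand volume are not compatible with it, and ergodic statistics with a negative top Lyapunov exponent are. Between these cases, a stabilizing signal must make long expanding products cancel one another without changing any frequency.

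Two ways of producing cancellation are known. One perturbs the matrices. Bochi and Morris \cite{BM} showed in this way that the best growth rate equals the determinant bound for Baire generic families without domination. This gives no information about a specified family, and the lower bounds of Fayad and Krikorian \cite{FK} for almost every planar pair show that sufficiently rare switches typically fail to cancel growth. The other way inserts correcting stretches into the signal. It yields positive entropy sets of signals with vanishing exponents, as in Bochi, Bonatti and D\'iaz \cite{BBD} and D\'iaz, Gelfert and Rams \cite{DGR}. The corrections take a time proportional to the growth to be cancelled, so they change the statistics.

In this article neither the matrices nor the statistics are changed. We consider algebraic families whose products, up to scalars, are dense and satisfy no relations between walks of equal length (Assumption \ref{a:main}). For these families our contributions are:
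\begin{itemize}[label=$\circ$,leftmargin=*]
\item We show that growth can be cancelled completely, with no change in statistics, as soon as the entropy exceeds half the sum of the gaps between all pairs of Lyapunov exponents. This condition contains no constant that depends on the family. In this range the determinant is the only obstruction to exponential stabilization.
\item We give a finite test for the existence of a stabilizing closed walk. It uses singular values and determinants, and it requires neither a stable subsystem nor a known stable product.
\item We determine the exponential growth rate of the number of closed walks with bounded condition number, and show by examples that the constant in the formula is optimal.
\end{itemize}
The proofs use two theorems of Boutonnet, Ioana and Salehi Golsefidy \cite{BISG}, which build on the method of Bourgain and Gamburd \cite{BG} and the product theorem of de Saxc\'e \cite{dS}. The new ingredient is an iteration in which the walks already constructed serve as the corrections for the next round.

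We fix the setting in \S\ref{s:prelim} and state the results in \S\ref{s:main}. An example follows in \S\ref{s:ex} and open questions in \S\ref{s:concl}. All proofs are collected in \S\ref{s:proofs}.

\medskip\noindent{\bf Notation.} The singular values of a $d\times d$ matrix $A$ are $s_1(A)\ge\dots\ge s_d(A)$, and $\cond A=s_1(A)/s_d(A)$. If $\det A>0$, then $\hat A=(\det A)^{-1/d}A$. We write $\#S$ for cardinality, $1_S$ for an indicator function, and $x^+=\max(x,0)$.

\section{Preliminaries}\label{s:prelim}

Let $(\P,E)$ be a finite strongly connected directed graph, and let $A_i\in\R^{d\times d}$, $i\in\P$, $d\ge2$, have positive determinants. We study
\begin{equation}\label{e:sys}
x(t+1)=A_{\sigma(t)}x(t),\qquad t\in\N_0,
\end{equation}
where the switching signal $\sigma:\N_0\to\P$ satisfies $(\sigma(t),\sigma(t+1))\in E$ for all $t$. Put $\Phi_\sigma(t)=A_{\sigma(t-1)}\cdots A_{\sigma(0)}$.

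\begin{definition}
The signal $\sigma$ is \emph{exponentially stabilizing} if $\limsup_{t\to\infty}t^{-1}\ln\norm{\Phi_\sigma(t)}<0$.
\end{definition}
Such a signal makes \eqref{e:sys} globally asymptotically stable.

A \emph{walk} of length $\abs w=n$ is a list $w=(i_0,\dots,i_{n-1})$ whose consecutive pairs are edges. It is \emph{closed} if also $(i_{n-1},i_0)\in E$. We set $A_w=A_{i_{n-1}}\cdots A_{i_0}$ and write $vw$ for $w$ followed by $v$, so that $A_{vw}=A_vA_w$. Let $\W$ consist of the empty walk and the closed walks that start at a fixed vertex. When $E=\P\times\P$ we instead let $\W$ consist of all walks. In both cases $\W$ is closed under concatenation, and every walk extends to an element of $\W$ by boundedly many steps.

\subsection{Properties of the family}

\begin{assumption}\label{a:main}\leavevmode
\begin{enumerate}[label=(A\arabic*),nosep]
\item The entries of the $A_i$ are algebraic numbers.
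\item The classes of the matrices $\hat A_w$, $w\in\W$, are dense in $\PSL_d(\R)$.
\item If $v,w\in\W$ are distinct and $\abs v=\abs w$, then $A_v$ and $A_w$ are not proportional.
\end{enumerate}
\end{assumption}

Condition (A2) is a qualitative controllability property. It excludes, for instance, an invariant cone, which can prevent all cancellation. Condition (A3) prevents entropy from being inflated, for instance by listing a subsystem twice. Families satisfying the assumption are plentiful.

\begin{prop}\label{p:dense}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item The families satisfying (A2) form an open set.
\item Let the $A_i$ be rational with denominators prime to a prime $p$. Suppose that $A_i\equiv u_iv^\top \pmod p$, where modulo $p$ the $u_i$ are pairwise non-parallel and $v^\top u_i\ne0$. Then (A3) holds.
\item Rational families satisfying Assumption \ref{a:main} are dense in the open set of (a).
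\end{enumerate}
\end{prop}

We measure the distortion of a matrix by
\[
\Delta(A)=\frac12\sum_{i<j}\ln\frac{s_i(A)}{s_j(A)}=\sum_{k=1}^{d-1}\ln\norm{\wedge^k\hat A}.
\]
The second expression shows that
\begin{equation}\label{e:sub}
\Delta(AB)\le\Delta(A)+\Delta(B).
\end{equation}

\subsection{Properties of the switching signal}

Let $\mu$ be a shift-invariant probability measure on the set of switching signals. A signal $\sigma$ \emph{has statistics $\mu$} if every walk occurs in $\sigma$ with limiting frequency equal to the $\mu$-measure of its cylinder. Walks of lengths one and two give the frequencies used in \cite{KC}. We denote the entropy rate of $\mu$ by $h(\mu)$, and set
\begin{gather*}
\lambda_i(\mu)=\lim_{t\to\infty}\frac1t\int\ln s_i(\Phi_\sigma(t))\,d\mu(\sigma),\qquad
\Delta(\mu)=\frac12\sum_{i<j}\bigl(\lambda_i(\mu)-\lambda_j(\mu)\bigr),\\
\bar\lambda(\mu)=\frac1d\sum_{i=1}^d\lambda_i(\mu)=\frac1d\sum_{j\in\P}\mu\{\sigma(0)=j\}\ln\det A_j .
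\end{gather*}
Since $\norm A\ge(\det A)^{1/d}$, every signal with statistics $\mu$ satisfies
\begin{equation}\label{e:det}
\liminf_{t\to\infty}t^{-1}\ln\norm{\Phi_\sigma(t)}\ge\bar\lambda(\mu).
\end{equation}

Given $\U\subset\W$ and $w\in\W$, consider all ways of writing $w$ as a concatenation of elements of $\W$. Let $b_\U(w)$ be the least possible total length of the factors that are not in $\U$. Then $b_\U(w)\le\abs w$ and $b_\U(vw)\le b_\U(v)+b_\U(w)$.

\section{Main Results}\label{s:main}

Our first result says that the bound \eqref{e:det} is attained when the entropy is large enough.

\begin{theorem}\label{t:stat}
Let Assumption \ref{a:main} hold, and let $\mu$ be a shift-invariant probability measure on the switching signals with
\begin{equation}\label{e:cond}
h(\mu)>\Delta(\mu).
\end{equation}
Then there is a switching signal $\sigma$ with statistics $\mu$ such that
\[
\lim_{t\to\infty}t^{-1}\ln s_i(\Phi_\sigma(t))=\bar\lambda(\mu),\qquad i=1,\dots,d.
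\]
In particular, an exponentially stabilizing signal with statistics $\mu$ exists if and only if $\bar\lambda(\mu)<0$.
\end{theorem}

\begin{remark}
Suppose that $\mu$ is ergodic, satisfies \eqref{e:cond}, and has $\bar\lambda(\mu)<0<\lambda_1(\mu)$. Then almost every signal is exponentially destabilizing, yet one with the same frequencies of all orders is exponentially stabilizing. In the range \eqref{e:cond}, therefore, no necessary condition stated in terms of limiting frequencies can improve on \eqref{e:det}.
\end{remark}

\begin{remark}
No Lyapunov exponent has to be computed to apply Theorem \ref{t:stat}. By \eqref{e:sub}, condition \eqref{e:cond} holds whenever $h(\mu)>\sum_j\mu\{\sigma(0)=j\}\Delta(A_j)$. For a Markov chain on the graph both sides are explicit.
\end{remark}

We next turn to the existence of a stabilizing closed walk.

\begin{problem}
Suppose that some closed walks contract volume, although all of their concatenations may be unstable and all other subsystems may expand strongly. When does a stabilizing closed walk exist?
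\end{problem}

\begin{theorem}\label{t:walk}
Let Assumption \ref{a:main} hold. Let $\U\subset\W$ be a set of walks of a common length $m\ge1$ with
\begin{equation}\label{e:test}
Z:=\sum_{u\in\U}e^{-\Delta(A_u)}=\sum_{u\in\U}\ \prod_{i<j}\sqrt{\frac{s_j(A_u)}{s_i(A_u)}}>1 .
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item As $n\to\infty$, there are at least $Z^{n/m}e^{-o(n)}$ walks $w\in\W$, of a common length at most $n$, with $\cond A_w\le2$ and $b_\U(w)=o(n)$.
\item For every $r>\max_{u\in\U}(\det A_u)^{1/(dm)}$ there is a nonempty $w\in\W$ with $\norm{A_w}<r^{\abs w}$. In particular, if $\det A_u<1$ for all $u\in\U$, then some periodic signal is exponentially stabilizing.
\end{enumerate}
\end{theorem}

The count in (a) has a matching upper bound. Let $N(n)$ be the number of $w\in\W$ with $\abs w\le n$ and $\cond A_w\le2$, and put
\[
p(\theta)=\sup_{m\ge1}\frac1m\ln\sum_{w\in\W,\ \abs w=m}e^{-\theta\Delta(A_w)}.
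\]

\begin{theorem}\label{t:count}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item Under Assumption \ref{a:main}, $\lim_{n\to\infty}n^{-1}\ln N(n)=p(1)>0$, and $p(\theta)=p(1)$ for all $\theta\ge1$.
\item For each $\theta\in(0,1)$ there is a family with $d=3$, satisfying Assumption \ref{a:main}, for which $p(\theta)>p(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Up to a factor polynomial in $\Delta(A)$, the weight $e^{-\Delta(A)}$ is Harish-Chandra's spherical function. This function governs the return probabilities of rotation-invariant random walks on $\SL_d(\R)$. Local limit theorems are known for absolutely continuous laws \cite{Bou} and for certain finitely supported laws concentrated near the identity \cite{Ko}. Theorem \ref{t:count}(a) is coarser than these, but it needs neither symmetry nor closeness to the identity. For $d=2$ it says that the growth rate of $\sum_w\norm{\hat A_w}^t$ is constant for $t\le-1$. An example of such freezing at negative $t$ is studied in \cite{MQ}.
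\end{remark}

\begin{remark}\label{r:scope}
By Theorem \ref{t:count}(b), $\Delta$ cannot be replaced by a smaller multiple of itself in the counting statements. We do not claim that \eqref{e:cond} is necessary for the existence of a single signal as in Theorem \ref{t:stat}.
\end{remark}

\begin{remark}
The idea of the proof is as follows. Cancelling a product of length $n$ requires a correction that is accurate to $e^{-cn}$, and such a correction generally has length of order $n$. We draw it from an exponentially large stock of well-conditioned walks built earlier. Products of these walks are so evenly distributed that cancelling $A_v$ uses, on average, an amount $\Delta(A_v)$ of their entropy. By \eqref{e:test}, the free choice of $v$ returns more than this. The stock is therefore never exhausted, while each round dilutes the part of the walks that lies outside $\U$.
\end{remark}

\section{Numerical Example}\label{s:ex}

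Let $\P=\{1,2,3\}$, let all transitions be admissible, and for any rational $R\ge1$ let
\[
A_1=\frac12\pmat{3&0\\0&1},\qquad A_2=\frac12\pmat{3&1\\0&1},\qquad A_3=R\pmat{3&-1\\3&1}.
\]
All three subsystems are unstable. Every product of $n$ factors from $\{A_1,A_2\}$ has the eigenvalue $(3/2)^n$, and the gain of $A_3$ is as large as we please.

Modulo $3$ the three integer matrices equal $u_i\,(0,1)$, with $u_i^\top=(0,1)$, $(1,1)$ and $(-1,1)$. So (A3) holds by Proposition \ref{p:dense}(b). The number $(\operatorname{tr}\hat A_3)^2=8/3$ is less than $4$ and is not an algebraic integer, so $\hat A_3$ is conjugate to an irrational rotation. The closure of the semigroup thus contains a maximal compact subgroup $K$ of $\PSL_2(\R)$. Since $g^{-1}\in KgK$ for every $g$, this closure is a group. It strictly contains the maximal subgroup $K$, so (A2) holds.

For $\U=\{1,2\}$ we find
\[
Z=\frac1{\sqrt3}+\sqrt{\frac{6}{11+\sqrt{85}}}\approx1.122>1 .
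\]
By Theorem \ref{t:walk}(b) the system can be stabilized by a periodic signal for every $R$. Together with the determinant bound, the theorem shows that the infimum of the achievable contraction factors per step is exactly $\sqrt3/2$.

Now let $\mu$ be fair coin tossing between the subsystems $1$ and $2$. Then $\lambda_1(\mu)=\ln\frac32$, $\lambda_2(\mu)=\ln\frac12$, and
\[
h(\mu)=\ln2>\tfrac12\ln3=\Delta(\mu).
\]
Every signal in the support of $\mu$ grows by the factor $3/2$ per step. By Theorem \ref{t:stat}, some signal with the same statistics contracts asymptotically by the factor $\sqrt3/2$ per step. It uses subsystem $3$ with frequency zero.

\section{Conclusion}\label{s:concl}

Under Assumption \ref{a:main}, statistics whose entropy exceeds $\Delta(\mu)$ are compatible with exponential stability exactly when they contract volume. The same mechanism gives a finite test for stabilizability and an exact exponential count of well-conditioned walks.

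Three questions remain open here. The first is the best growth rate for given statistics when $h(\mu)\le\Delta(\mu)$. The second is the removal of the algebraicity assumption. The third is a bound on the length of the closed walk in Theorem \ref{t:walk}(b), which our proof does not estimate.

\section{Proofs}\label{s:proofs}

Let $\fg=\mathfrak{sl}_d(\R)$ and $D=d^2-1$. Fix a basis of $\fg$ made of rational matrices and declare it orthonormal. We identify $\PSL_d(\R)$ with $G=\Ad(\SL_d(\R))\subset\operatorname{End}(\fg)$, a connected simple Lie group with trivial centre. Distances in $G$ are measured in the Hilbert--Schmidt norm, and $\vol$ denotes Haar measure, which is bi-invariant. Put $g(w)=\Ad(A_w)$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Proof of Proposition \ref{p:dense}}

(a) By \cite[Theorem 2.1]{BrG}, there is an open neighbourhood of $1\in G$ in which any finite set whose logarithms generate the Lie algebra generates a dense subgroup. Using (A2), choose finitely many walks $s$ with images in this neighbourhood whose logarithms span the Lie algebra. Let $B$ be an open ball around $1$. By (A2) and compactness there is a finite list of walks such that, for each chosen $s$ and each $x\in\bar B$, some listed $s'$ satisfies $g(s's)x\in B$. Both properties persist under small perturbations of the family.

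They also imply (A2). Indeed, for a chosen $s$ there is a sequence $x_{k+1}=g(s_k's)x_k$ that stays in $B$. Some elements $x_lx_k^{-1}$ with $l>k$ come arbitrarily close to $1$, and they lie in $g(\W)g(s)$. Hence $g(s)^{-1}$ lies in the closure of $g(\W)$, and this closure contains a dense subgroup.

(b) Modulo $p$, the matrix $A_w$ is a nonzero multiple of $u_iv^\top$, where $i$ is the last vertex of $w$. If two products are proportional, their ratio is therefore a unit at $p$, and the two walks have the same last vertex. Cancel this factor and repeat.

(c) Take $p>\#\P$, $v=(1,0,\dots,0)^\top$ and $u_i=(1,i,0,\dots,0)^\top$, with the vertices numbered from $1$. The rational numbers with a prescribed residue modulo $p$ are dense in $\R$. Now apply (a) and (b). \qed

\subsection{Steering and equidistribution}

Assumption \ref{a:main} is in force throughout this subsection. We use the following two published results.

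\begin{fact}[Local spectral gap, {\cite[Theorem A]{BISG}}]\label{f:gap}
Let $\Gamma<G$ be a dense subgroup whose elements have algebraic entries, and let $B\subset G$ be an open ball. There are a finite set $F\subset\Gamma$ and $C>0$ such that
\[
\norm f_{L^2(B)}\le C\sum_{\gamma\in F}\norm{f(\gamma^{-1}\cdot)-f}_{L^2(B)}
\]
for all $f\in L^2(G)$ with $\int_Bf=0$.
\end{fact}

Let $P_\delta$ be the uniform probability density on the $\delta$-ball around $1$ in $G$, and let $H^{(r)}$ denote the $r$-neighbourhood of a set $H$.

\begin{fact}[Flattening, {\cite[Lemma 4.1]{BISG}}]\label{f:flat}
Given $\eta,\kappa>0$ there is $\gamma>0$ such that the following holds for all small $\delta$. Let $\nu$ be a symmetric probability measure supported in the unit ball around $1\in G$. Suppose that $\norm{\nu*P_\delta}_2\ge\delta^{-\eta}$, and that $(\nu*\nu)(H^{(r)})\le\delta^{-\gamma}r^\kappa$ for all $r\ge\delta$ and all proper closed connected subgroups $H<G$. Then $\norm{\nu*\nu*P_\delta}_2\le\delta^\gamma\norm{\nu*P_\delta}_2$.
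\end{fact}

Fact \ref{f:gap} concerns a group, whereas a switching signal cannot apply inverses. The first lemma removes them.

\begin{lemma}\label{l:steer}
For every compact $\cK\subset G$ there is $C$ with the following property. If $0<\varepsilon\le\frac12$ and $Y,Y'\subset\cK$ have volume at least $\varepsilon$, then some $s\in\W$ with $\abs s\le C\ln(1/\varepsilon)$ satisfies $\vol(g(s)Y\cap Y')\ge\varepsilon^C$.
\end{lemma}

\begin{proof}
Fix an open ball $B\supset\cK$. For a bounded set $L$, a finite set $T\subset g(\W)$ and a measurable set $X\subset G$, put
\[
v_L(X)=\min\{\vol(L\cap X),\vol(L\setminus X)\},\qquad
\partial_{T,L}(X)=\sum_{s\in T}\vol\{x\in L\cap X: sx\in L\setminus X\}.
\]
If $L\supset B$ is compact, then (A2) gives a finite $T_L\subset g(\W)$ such that both the sets $s^{-1}B$ and the sets $sB$, $s\in T_L$, cover $L$. Using the first cover for $L\cap X$ and the second for $L\setminus X$, we get
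\begin{equation}\label{e:compare}
v_L\le\#T_L\cdot v_B+\partial_{T_L,L}.
\end{equation}

Apply Fact \ref{f:gap} to the group generated by $g(\W)$, with $f=1_X-\vol(B\cap X)/\vol(B)$ on a large compact set. Write the elements of $F$ as products of elements of a finite set $S\subset g(\W)$ and their inverses. Squaring the inequality and telescoping along these products gives
\begin{equation}\label{e:iso}
v_B(X)\le C\sum_{s\in S}\int\varphi(x)\,\abs{1_X(sx)-1_X(x)}\,dx,
\end{equation}
where $\varphi:G\to[0,1]$ is continuous, compactly supported and independent of $X$.

Let $L_0\supset B$ be a compact neighbourhood of the support of $\varphi$, and let $\zeta>0$. For $s\in S$ choose $s'\in g(\W)$ with $s's$ so close to $1$ that $\varphi((s's)^{-1}\cdot)-\varphi$ is supported in $L_0$ and has modulus at most $\zeta$. This function has integral zero, so its integral over $X$ is at most $\zeta v_{L_0}(X)$. Therefore
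\[
\int\varphi(x)\bigl(1_X(sx)-1_X(x)\bigr)dx\le\int\varphi(x)\bigl(1_X(sx)-1_X(s'sx)\bigr)^+dx+\zeta v_{L_0}(X).
\]
Since $\abs y=y+2(-y)^+$, inequality \eqref{e:iso} yields $v_B\le C\partial_{T,L}+C\zeta v_{L_0}$ for large enough $T$ and compact $L$, with $C$ independent of $\zeta$. For small $\zeta$ the last term is absorbed by means of \eqref{e:compare} for $L_0$. Enlarging $T$ and applying \eqref{e:compare} to $L$, we obtain $v_L\le C\partial_{T,L}$.

Put $Y_0=Y$ and $Y_{k+1}=Y_k\cup(TY_k\cap L)$. Then $\vol Y_{k+1}\ge\vol Y_k+c\,v_L(Y_k)$. Hence $\vol(L\setminus Y_k)\le\varepsilon/2$ for some $k\le C\ln(1/\varepsilon)$, and so $\vol(Y_k\cap Y')\ge\varepsilon/2$. The set $Y_k$ is covered by at most $(1+\#T)^k$ translates $g(s)Y$ with $\abs s\le Ck$. One of them is as required.
\end{proof}

Fix $\U\subset\W$ and write $b=b_\U$. Call a pair $(a,\beta)$, with $a>0$ and $\beta\ge0$, \emph{attainable} if there are sets $\cS_\ell\subset\W$, defined for all large real $\ell$, such that uniformly for $w\in\cS_\ell$
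\begin{equation}\label{e:att}
\#\cS_\ell\ge e^{a\ell-o(\ell)},\qquad\abs w\le\ell+o(\ell),\qquad b(w)\le\beta\ell+o(\ell),\qquad\ln\norm{g(w)}\le o(\ell).
\end{equation}
By a diagonal argument it suffices to have such sets for each $\varepsilon>0$, with $\varepsilon\ell$ in place of $o(\ell)$. In particular, a limit of attainable pairs is attainable if its first coordinate is positive.

We call $\cS_\ell$ a \emph{reservoir of size $\ell$} for $(a,\beta)$ if, in addition, its walks have a common length and satisfy $g(w)=1+o(1)$. The concatenation of a bounded number of reservoirs is a reservoir, and the sizes add.

\begin{lemma}\label{l:res}
Every attainable pair has reservoirs of all large sizes. There is $a_0>0$ such that $(a_0,1)$ is attainable.
\end{lemma}

\begin{proof}
Let $B$ be an open ball around $1$. By (A2), every element of a given compact set is carried into $B$ by a walk of bounded length. By the singular value decomposition, each $x\in G$ is a product of $O(1+\ln\norm x)$ elements of a fixed compact set. Treating these factors one at a time from the left, we find $s\in\W$ with $g(s)x\in B$ and $\abs s\le C_B(1+\ln\norm x)$.

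Now keep the walks of the most frequent length in $\cS_\ell$, follow each by such a correction, and again keep the most frequent length. If $B$ shrinks slowly enough with $\ell$, the result is a reservoir.

For the second claim, take two distinct walks in $\W$ of equal length, such as $vw$ and $wv$ where $g(v)$ and $g(w)$ do not commute. Repeat the following $k$ times: append either of them, then return to $B$ by a walk of bounded length chosen by a fixed rule. This gives $2^k$ distinct walks of length $O(k)$ with images in $B$.
\end{proof}

Next we show that positive entropy forces escape from subgroups, at a rate that depends only on that entropy.

\begin{lemma}\label{l:escape}
There is $C_1$, depending only on the family, with the following property. Let $(a,\beta)$ be attainable with $a\ge a_*>0$, and put $c_1=a_*/(2D^2)$. Then there are reservoirs $\cT_\ell$ of size $D\ell$ such that, for large $\ell$,
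\[
\#\bigl\{w\in\cT_\ell:\ \operatorname{dist}(g(w),xH)\le e^{-C_1\ell}\bigr\}\le e^{-c_1\ell}\,\#\cT_\ell
\]
for every $x\in G$ and every proper closed connected subgroup $H<G$.
\end{lemma}

\begin{proof}
Let $\cS$ be a reservoir of size $\ell$. By (A3) we may regard it as a set of distinct points of $\operatorname{End}(\fg)=\R^{D^2}$. Their coordinates lie in a fixed number field, have a common denominator of size $e^{O(\ell)}$, and have conjugates of size $e^{O(\ell)}$. The norm of a nonzero algebraic integer has modulus at least one. Hence every nonzero minor of a matrix whose columns are differences of these points has modulus at least $e^{-C_0\ell}$, where $C_0$ depends only on the family.

\emph{Step 1: a direction in which the points are spread.} Put $q=e^{-c_1\ell}$ and $t_j=\frac12q^{D^2-j}\#\cS$ for $0\le j\le D^2$. Note that $t_0>1$ for large $\ell$. As long as at least half of the points remain, choose an affine subspace $V$ of the least dimension $j$ for which $V$ contains at least $t_j$ of the remaining points. Remove those points and call them a \emph{piece}. By minimality, any affine subspace of dimension less than $j$ contains at most a fraction $q$ of this piece.

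In each piece choose two distinct points, and let $X$ be the unit vector along their difference. The points lie on the submanifold $G$ within $o(1)$ of $1$, so $X$ is within $o(1)$ of the tangent space $\ad\fg$. Divide the unit sphere into $\ell^{O(1)}$ cells of diameter $1/\ell$. Keep only the pieces whose vector $X$ lies in one cell, chosen to retain the most points. Their union $\cS'$ is a reservoir of size $\ell$, and all their vectors equal $\ad X_0+o(1)$ for one $X_0\in\fg$ with $\norm{\ad X_0}=1$.

Let $\phi$ be a linear functional with $\norm\phi\le C$ and $\abs{\phi(\ad X_0)}\ge c$. We claim that, for large $\ell$,
\begin{equation}\label{e:slab}
\#\{w\in\cS':\abs{\phi(g(w))}\le e^{-2C_0\ell}\}\le q\,\#\cS'.
\end{equation}
Suppose that the points of some piece that lie in this slab affinely span its subspace $V$. By Cramer's rule, $X$ is then a combination of $\dim V$ differences of such points, with coefficients $O(e^{C_0\ell})$. This gives $\phi(X)=O(e^{-C_0\ell})$, a contradiction. So in each piece the points in the slab lie in a subspace of smaller dimension, and \eqref{e:slab} follows.

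\emph{Step 2: conjugating the direction.} Since $G$ acts irreducibly on $\fg$, there are $h_1,\dots,h_D\in G$ such that the vectors $h_iX_0$ form a basis of $\fg$. By compactness, the $h_i$ can be taken from a fixed finite set, with the determinant of this basis bounded away from zero. Choose walks $s_i,s_i'$ of length $o(\ell)$ with $g(s_i)=h_i+o(1)$ and $g(s_i')=h_i^{-1}+o(1)$. Then
\[
\cT_\ell=(s_1\cS's_1')\cdots(s_D\cS's_D')
\]
is a reservoir of size $D\ell$. Put $C_1=3C_0$.

Consider a coset $xH$ that comes within $e^{-C_1\ell}$ of $g(\cT_\ell)$. We may take $x=1+o(1)$. We may also assume that $H$ is nontrivial, by enlarging it if necessary. Its Lie algebra is $\ad\fh$ with $0\ne\fh\ne\fg$, and $H$ preserves $\fh$. No proper nonzero subspace of $\fg$ is an ideal. By compactness of the Grassmannians, there are therefore an index $i$ and unit vectors $Y\in\fh$ and $Y'\perp\fh$ with
\[
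\abs{\langle Y',[h_iX_0,Y]\rangle}\ge c,
\]
where $c$ does not depend on $H$ or $\ell$.

The linear function $M\mapsto\langle Y',x^{-1}MY\rangle$ vanishes on $xH$. Evaluate it on $g(\cT_\ell)$, with all the factors from $\cS'$ fixed except the $i$th. As a function of that factor it has the form
\[
\phi(M)=\langle Y',(h_i+o(1))\,M\,(h_i^{-1}+o(1))Y\rangle .
\]
Thus $\norm\phi\le C$ and $\abs{\phi(\ad X_0)}\ge c/2$. If the product is within $e^{-C_1\ell}$ of $xH$, then the $i$th factor lies in the slab of \eqref{e:slab}. This proves the lemma.
\end{proof}

The next lemma says that each small ball receives nearly its proportional share of walks. It is essential that $\tau$ does not depend on the attainable pair.

\begin{lemma}\label{l:equi}
Let $\cK\subset G$ be compact and let $a_*,\alpha>0$. There is $\tau>0$ with the following property. Let $(a,\beta)$ be attainable with $a\ge a_*$, let $n$ be large, and put $\delta=e^{-\tau n}$. Then for every $k\in\cK$ there are at least $\delta^{D+\alpha}e^{an}$ walks $w\in\W$ with
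\[
\abs w\le(1+\alpha\tau)n,\qquad b(w)\le(\beta+\alpha\tau)n,\qquad\norm{g(w)-k}\le C\delta,
\]
where $C$ depends only on $\cK$.
\end{lemma}

\begin{proof}
Let $\eta>0$ be small, put $\kappa=c_1/(4C_1)$, and take $\gamma$ from Fact \ref{f:flat}. Choose integers $J\ge0$ and $I$ with $2^{-J}\kappa\le\gamma$ and $I\gamma\ge D$. Put $\delta=e^{-2C_1\ell}$ and $\ell_j=2^{-j}\ell$.

\emph{Step 1: flattening.} Let $\nu_0$ be the law of $g(w)$ for $w$ uniform in $\cT_{\ell_0}\cT_{\ell_1}\cdots\cT_{\ell_J}$. Let $\nu_{i+1}=\nu_i*\nu_i$ for $i<I$, and let $\tilde\nu_i$ be the average of $\nu_i$ and its image under inversion. All these measures are supported within $o(1)$ of $1$.

We check the subgroup hypothesis of Fact \ref{f:flat} for $\tilde\nu_i$. It is trivial when $r>\delta^{2^{-J}}$, because then $\delta^{-\gamma}r^\kappa\ge1$. For the other $r\ge\delta$ there is $j\le J$ with $e^{-4C_1\ell_j}<r\le e^{-2C_1\ell_j}$. The measure $\tilde\nu_i*\tilde\nu_i$ is an average of laws of products $y\,g(w)^{\pm1}y'$, where $w$ is uniform in $\cT_{\ell_j}$ and $y,y'=1+o(1)$ are fixed. If such a product lies in $H^{(r)}$, then $g(w)$ is within $Cr\le e^{-C_1\ell_j}$ of a coset of a conjugate of $H$. By Lemma \ref{l:escape} this has probability at most $e^{-c_1\ell_j}\le r^\kappa$.

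For a probability measure $\nu$ supported near $1$, a covering by $\delta$-balls shows that
\begin{equation}\label{e:coll}
\norm{\nu*P_\delta}_2^2\asymp\delta^{-D}\,(\nu\otimes\nu)\{(x,x'):\norm{x-x'}\le\delta\},
\end{equation}
and that multiplying $\delta$ by a constant changes either side by a bounded factor. Inversion is bi-Lipschitz near $1$, so $\norm{\tilde\nu_i*P_\delta}_2\le C\norm{\nu_i*P_\delta}_2$. Also $\nu_i\le2\tilde\nu_i$. Hence Fact \ref{f:flat} gives
\[
\norm{\nu_{i+1}*P_\delta}_2\le C\delta^\gamma\norm{\nu_i*P_\delta}_2\quad\text{whenever}\quad\norm{\nu_i*P_\delta}_2\ge2\delta^{-\eta}.
\]
These norms do not increase with $i$, and the first is at most $C\delta^{-D/2}$. Therefore $\norm{\nu_I*P_\delta}_2\le2\delta^{-\eta}$.

The measure $\nu_I$ is the image of the uniform law on a reservoir $\mathcal X$ of size $Q\ell$, where $Q=2^ID\sum_{j=0}^J2^{-j}$. Given $n$, take $\ell=n/(2Q)$. Then $\delta=e^{-\tau n}$ with $\tau=C_1/Q$, which depends only on $a_*$, $\eta$ and the family.

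\emph{Step 2: hitting the target.} Let $f(y)$ be the $\nu_I$-measure of the $\delta$-ball around $y$. It is supported near $1$, with $\int f\asymp\delta^D$, and $\int f^2\le C\delta^{2D-2\eta}$ by \eqref{e:coll}. For small $c$, the set $Y=\{f\ge c\delta^D\}$ carries half of $\int f$. The Cauchy--Schwarz inequality then gives $\vol Y\ge\delta^{3\eta}$ for large $n$.

Apply Lemma \ref{l:steer} to $Y$ and $Y^{-1}k$. It gives a walk $s$ with $\abs s\le C_2\eta\tau n$ and $\vol(g(s)Y\cap Y^{-1}k)\ge\delta^{C_2\eta}$. Here $C_2$ depends only on $\cK$ and the family. The intersection is nonempty, so $g(s)$ is bounded in terms of $\cK$. We have
\[
\int f(y)\,f\bigl(ky^{-1}g(s)^{-1}\bigr)\,dy\ge c\,\delta^{2D+C_2\eta}.
\]
A pair $(w,w')\in\mathcal X^2$ contributes at most $C\delta^D(\#\mathcal X)^{-2}$ to this integral, and it contributes only if $\norm{g(w'sw)-k}\le C\delta$. So at least $\delta^{D+C_2\eta}e^{an-o(n)}$ distinct walks $w'sw$ satisfy this inequality. Their length is at most $n+C_2\eta\tau n+o(n)$, and $b(w'sw)\le\beta n+C_2\eta\tau n+o(n)$. The choice $\eta=\alpha/(2C_2)$ completes the proof.
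\end{proof}

\subsection{Proofs of Theorems \ref{t:stat}, \ref{t:walk} and \ref{t:count}}

We begin with one round of the iteration. As in \cite{BBD}, we control all the exponents by following a flag, which here means keeping the product triangular up to a bounded factor. Let $\U$, $m$ and $Z$ be as in Theorem \ref{t:walk}, and put $z=m^{-1}\ln Z>0$. Fix $\omega>0$ such that $\ln\cond A_i\le1/(2\omega)$ for all $i$.

\begin{lemma}\label{l:round}
Let Assumption \ref{a:main} hold. For all $a_*,\alpha>0$ there is $\tau>0$ such that, whenever $(a,\beta)$ is attainable with $a\ge a_*$, the pair
\begin{equation}\label{e:new}
(a',\beta')=\frac{\bigl(a+\tau(\omega z-\alpha),\ \beta+\tau\alpha\bigr)}{1+\tau(\omega+\alpha)}
\end{equation}
is attainable, provided that $a'>0$.
\end{lemma}

\begin{proof}
Take $\tau$ from Lemma \ref{l:equi}, for a compact set $\cK$ that depends only on $d$ and is specified below. Let $n$ be large, $\delta=e^{-\tau n}$ and $l=\lfloor\omega\tau n/m\rfloor$. For $y\in\R^d$ put
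\[
\varrho(y)=\frac12\sum_{i<j}(y_i-y_j),\qquad e^y=\operatorname{diag}(e^{y_1},\dots,e^{y_d}).
\]

\emph{Step 1: the walks to be cancelled.} By \eqref{e:sub}, the sum of $e^{-\Delta(A_v)}$ over the concatenations $v$ of $l$ elements of $\U$ is at least $Z^l$. The vectors $(\ln s_i(\hat A_v))_i$ occupy $O(n^d)$ unit cubes. Keep the cube that contributes most to the sum. Let $\mathcal V$ be the set of its walks, and let $x$ be the vector of one of them. Then
\begin{equation}\label{e:V}
\#\mathcal V\cdot e^{-\varrho(x)}\ge e^{\omega\tau zn-o(n)},\qquad\sum_ix_i=0,\qquad x_1-x_d\le\tfrac12\tau n.
\end{equation}
For $v\in\mathcal V$ and any permutation $y$ of $x$, we can write $\hat A_v=k_1e^yk_2$, with $k_1,k_2$ in a compact subset of $\SL_d(\R)$ that depends only on $d$.

\emph{Step 2: one move.} Let $\Omega(y)\subset\SL_d(\R)$ be the set of products $LU$ in which $U$ is upper triangular with $\det U=1$ and $\norm{U-1}\le\frac12$, and $L$ is lower triangular with unit diagonal and
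\[
\abs{L_{ij}}\le e^{-(y_i-y_j)^+}\qquad(i>j).
\]
The entries of $e^yLe^{-y}$ then have modulus at most one. Since $t^+=(\abs t+t)/2$,
\begin{equation}\label{e:cost}
\sum_{i>j}(y_i-y_j)^+=\varrho(x)-\varrho(y).
\end{equation}

Suppose that the normalized product along the walk built so far is $BT$, with $B,T\in\SL_d(\R)$ and $T$ upper triangular. Initially $B=T=1$. Choose any $v\in\mathcal V$, and then a walk $w$ with
\begin{equation}\label{e:target}
g(w)\in\Ad\bigl(k_2^{-1}\Omega(y)B^{-1}\bigr).
\end{equation}
Thus $k_2\hat A_wB=\pm LU$. Append $w$ and then $v$. The new normalized product is
\[
\hat A_v\hat A_wBT=B'T',\qquad B'=\pm k_1e^yLe^{-y},\qquad T'=e^yUT .
\]
The matrix $T'$ is upper triangular, and $B'$ lies in a compact set that depends only on $d$. Hence all the targets \eqref{e:target} lie in one compact set, which we take as $\cK$.

The map $(L,U)\mapsto LU$ is bi-Lipschitz on compact sets, and $\Ad$ is a covering of degree at most two. By \eqref{e:V}, all the bounds imposed on the entries of $L$ are at least $\delta^{1/2}$. So, by \eqref{e:cost}, the target contains at least $c\,\delta^{-D}e^{\varrho(y)-\varrho(x)}$ disjoint balls of radius $C\delta$. For each $v$, Lemma \ref{l:equi} therefore provides at least
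\[
c\,e^{(a-\alpha\tau)n}\,e^{\varrho(y)-\varrho(x)}
\]
choices of $w$ with $\abs w\le(1+\alpha\tau)n$ and $b(w)\le(\beta+\alpha\tau)n$.

\emph{Step 3: cycles of moves.} A \emph{cycle} consists of $d$ moves in which $y$ runs through the cyclic shifts of $x$. These shifts sum to zero, and so do the numbers $\varrho(y)$. Perform $J$ cycles. The resulting walk and the lengths of the inserted walks $w$ determine all the choices, and each of these lengths takes $O(n)$ values. By \eqref{e:V} we obtain at least
\[
\exp\Bigl(Jd\,\bigl[(a+\tau(\omega z-\alpha))n-o(n)\bigr]\Bigr)
\]
distinct walks, where $o(n)$ does not depend on $J$. Each has length at most $Jd(1+\tau(\omega+\alpha))n$. Since $b(v)=0$, each has $b$ at most $Jd(\beta+\tau\alpha)n$.

One cycle multiplies $T$ by an upper triangular matrix whose diagonal entries are at most $2^d$ and whose other entries are bounded in terms of $n$. In the expansion of an entry of a product of $J$ such matrices, each nonzero term has at most $d-1$ off-diagonal factors. The final normalized product therefore has norm at most $C_nJ^{d}2^{dJ}$. For large $J$, the logarithm of the norm of its image in $G$ is at most $CJ$, with $C$ independent of $n$.

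Given $\ell$, take $J=\lfloor\ell/(d(1+\tau(\omega+\alpha))n)\rfloor$. For any $\varepsilon>0$, choosing first $n$ and then $\ell$ large gives \eqref{e:att} for $(a',\beta')$ with errors $\varepsilon\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:walk}]
(a) Let $0<\alpha<\omega z$, and put
\[
(a_\infty,\beta_\infty)=\Bigl(\frac{\omega z-\alpha}{\omega+\alpha},\ \frac{\alpha}{\omega+\alpha}\Bigr),\qquad a_*=\min\{a_0,a_\infty\}>0,
\]
with $a_0$ from Lemma \ref{l:res}. Take $\tau$ from Lemma \ref{l:round}. The map \eqref{e:new} moves $(a,\beta)$ a fixed fraction of the way to $(a_\infty,\beta_\infty)$. It preserves the inequality $a\ge a_*$, so it can be iterated from $(a_0,1)$ with the same $\tau$. The iterates converge to $(a_\infty,\beta_\infty)$, which is therefore attainable. Letting $\alpha\to0$ shows that $(z,0)$ is attainable. Reservoirs for $(z,0)$ of a suitable size $n-o(n)$ are the required sets.

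(b) The walks in (a) are exponentially many and have a common length, so this length is at least $cn$. Hence $b_\U(w)=o(\abs w)$. With $r_0=\max_{u\in\U}(\det A_u)^{1/(dm)}$ we get
\[
\norm{A_w}\le2(\det A_w)^{1/d}\le r_0^{\abs w}e^{o(\abs w)} .
\]
This is less than $r^{\abs w}$ for large $n$. If $r_0<r<1$, repeating $w$ gives an exponentially stabilizing signal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:stat}]
Fix $k\in\N$ and $0<\varepsilon<(h(\mu)-\Delta(\mu))/2$. For arbitrarily large $m$ there is a set $\U\subset\W$ of walks of length $m$ such that:
\begin{itemize}[label=$\circ$,nosep]
\item $\#\U\ge e^{m(h(\mu)-\varepsilon)}$;
\item $\Delta(A_u)\le m(\Delta(\mu)+\varepsilon)$ for all $u\in\U$;
\item in each $u\in\U$, every walk of length at most $k$ occurs with frequency within $\varepsilon$ of its $\mu$-measure.
\end{itemize}
For ergodic $\mu$, take the typical walks given by the theorems of Shannon--McMillan--Breiman, Kingman and Birkhoff. Keep those with the most frequent pair of end vertices, and extend them to $\W$ by fixed connecting walks. For general $\mu$, the numbers $h(\mu)$ and $\Delta(\mu)$ and the finitely many cylinder measures are integrals over the ergodic decomposition. They are therefore simultaneously approximated by a finite convex combination of ergodic measures. Concatenate the sets for these measures in the corresponding proportions, and use \eqref{e:sub}.

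The set $\U$ satisfies \eqref{e:test}. Theorem \ref{t:walk}(a) gives arbitrarily long $w\in\W$ with $\cond A_w\le2$ and $b_\U(w)=o(\abs w)$. In such a walk the frequencies above are within $\varepsilon+O(k/m)+o(1)$ of those of $\mu$. Varying the parameters, we obtain walks $w_1,w_2,\ldots\in\W$ with $\abs{w_j}\to\infty$ and $\cond A_{w_j}\le2$, whose frequencies converge to those of $\mu$.

Let $\sigma$ traverse $w_1$ a total of $n_1$ times, then $w_2$ a total of $n_2$ times, and so on, where $n_j\abs{w_j}\ge j\abs{w_{j+1}}$. At time $t$, both the number of completed walks and the length of the current walk are $o(t)$. Hence $\sigma$ has statistics $\mu$. Since the condition number is submultiplicative, $\ln\cond\Phi_\sigma(t)=o(t)$. Moreover $t^{-1}\ln\det\Phi_\sigma(t)\to d\bar\lambda(\mu)$, so every singular value grows at the rate $\bar\lambda(\mu)$. The last assertion follows from this and \eqref{e:det}.
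\end{proof}

\begin{proof}[Proof of Theorem \ref{t:count}]
(a) Let $\theta\ge1$. The function $\Delta$ is bounded on matrices of condition number at most $2$, so $N(n)\le1+C\sum_{m\le n}e^{mp(\theta)}$. By Lemma \ref{l:res}, $N(n)$ grows exponentially. Hence $p(\theta)>0$ and
\[
\limsup_{n\to\infty}n^{-1}\ln N(n)\le p(\theta)\le p(1).
\]
Apply Theorem \ref{t:walk}(a) to $\U=\{w\in\W:\abs w=m\}$, for each $m$ such that \eqref{e:test} holds. This gives $\liminf n^{-1}\ln N(n)\ge p(1)$.

(b) Let $\pi$ be the left regular representation of $\SL_3(\R)$, and let $\Pi$ be the orthogonal projection onto the $\SO(3)$-invariant vectors. We use two classical bounds.
\begin{itemize}[label=$\circ$]
\item For each $\theta'<1$ we have $\norm{\Pi\pi(\hat M)\Pi}\le C_{\theta'}e^{-\theta'\Delta(M)}$. This is the bound by Harish-Chandra's function \cite[Theorem 2]{CHH}, combined with his estimate for that function \cite[Proposition 7.15]{Kn}.
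\item For each prime $q\equiv1\pmod4$ there are $q+1$ distinct rational rotations $R_i\in\SO(3)$ whose average has norm at most $2\sqrt q/(q+1)$ in every nontrivial irreducible representation of $\SO(3)$ \cite{LPS}.
\end{itemize}
By the first bound, with $\theta'>\theta$, there are $\xi>0$ and a nonempty open set of matrices $M$ with positive determinant on which
\[
\norm{\Pi\pi(\hat M)\Pi}\le\xi,\qquad4\xi<e^{-\theta\Delta(M)}.
\]
Fix $j$ with $\xi^{j-1}<(2\xi)^j$. Fix also matrices $B_1,\dots,B_{n_0}$ that generate a dense subsemigroup of $\SL_3(\R)$, for instance generators of a dense subgroup together with their inverses.

For large $q$, consider the family formed by the $R_iM$ and the $B_k$, with all transitions admissible. Choose a rational vector $u$ such that the $R_iu$ are pairwise non-parallel and have nonzero first coordinates. Take $M$ rational, in the open set above, and congruent to $u\,(1,0,0)$ modulo a large prime. Perturb the $B_k$ to rational matrices that are congruent to $u_k(1,0,0)$, with further vectors $u_k$ of the same kind. By Proposition \ref{p:dense}, Assumption \ref{a:main} holds.

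Let $T$ be the average of the operators $\pi(\hat A_i)$. Then $\norm{T-\Pi\pi(\hat M)}\to0$ as $q\to\infty$, uniformly in the choices made. Since $\norm{(\Pi\pi(\hat M))^j}\le\xi^{j-1}$, we have $\norm{T^j}\le(2\xi)^j$ for large $q$. Let $K_2$ be the compact set of elements of $\SL_3(\R)$ with condition number at most $2$. The proportion of walks of length $n$ with $\hat A_w\in K_2$ is at most
\[
\langle T^n1_{K_2},1_{K_2K_2}\rangle/\norm{1_{K_2}}_2^2\le C(2\xi)^n .
\]
Take $q$ so large that also $q\ge n_0$ and $4\xi(q+1)>1$. Then, by (a),
\[
p(1)\le\ln\bigl(4\xi(q+1)\bigr)<\ln\bigl((q+1)e^{-\theta\Delta(M)}\bigr)\le p(\theta).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{BBD} J.~Bochi, C.~Bonatti and L.~J. D\'iaz. Robust vanishing of all Lyapunov exponents for iterated function systems. \emph{Math. Z.} 276, 2014.
\bibitem{BM} J.~Bochi and I.~D. Morris. Continuity properties of the lower spectral radius. \emph{Proc. London Math. Soc.} 110, 2015.
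\bibitem{Bou} P.~Bougerol. Th\'eor\`eme central limite local sur certains groupes de Lie. \emph{Ann. Sci. \'Ecole Norm. Sup.} 14, 1981.
\bibitem{BG} J.~Bourgain and A.~Gamburd. On the spectral gap for finitely-generated subgroups of $SU(2)$. \emph{Invent. Math.} 171, 2008.
\bibitem{BISG} R.~Boutonnet, A.~Ioana and A.~Salehi Golsefidy. Local spectral gap in simple Lie groups and applications. \emph{Invent. Math.} 208, 2017.
\bibitem{BrG} E.~Breuillard and T.~Gelander. On dense free subgroups of Lie groups. \emph{J. Algebra} 261, 2003.
\bibitem{CHH} M.~Cowling, U.~Haagerup and R.~Howe. Almost $L^2$ matrix coefficients. \emph{J. Reine Angew. Math.} 387, 1988.
\bibitem{DGR} L.~J. D\'iaz, K.~Gelfert and M.~Rams. Entropy spectrum of Lyapunov exponents for nonhyperbolic step skew-products and elliptic cocycles. \emph{Comm. Math. Phys.} 367, 2019.
\bibitem{FK} B.~Fayad and R.~Krikorian. Exponential growth of product of matrices in $SL(2,\R)$. \emph{Nonlinearity} 21, 2008.
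\bibitem{Kn} A.~W. Knapp. \emph{Representation Theory of Semisimple Groups}. Princeton University Press, 1986.
\bibitem{Ko} C.~Kogler. Local limit theorem for random walks on symmetric spaces. arXiv preprint, 2022.
\bibitem{KC} A.~Kundu and D.~Chatterjee. Stabilizing discrete-time switched linear systems. arXiv:1310.3595, 2013.
\bibitem{LPS} A.~Lubotzky, R.~Phillips and P.~Sarnak. Hecke operators and distributing points on the sphere, I and II. \emph{Comm. Pure Appl. Math.} 39, 1986, and 40, 1987.
\bibitem{MQ} R.~Mohammadpour and A.~Quas. Non-unique equilibrium measures and freezing phase transitions for matrix cocycles for negative $t$. arXiv preprint, 2025.
\bibitem{dS} N.~de Saxc\'e. A product theorem in simple Lie groups. \emph{Geom. Funct. Anal.} 25, 2015.
\end{thebibliography}

\end{document}
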